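# Cube-Root Asymptotics and Bootstrap Collapse for Partitioned Networks in Generalized Hierarchical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the least squares estimator of Dong, Gao, Peng and Yan (2023) for a time series regression with $r$ unknown indices and an unknown link. It fits a separate ReLU network on each cube of side $h$, so observations change cubes as the index parameter varies. We ask what these crossings do to estimation and inference. We show that they add to the usual Gaussian error an independent Chernoff-type error of order $(T^2h^{r+1})^{-1/3}$. Over the bandwidths considered, root-$T$ normality holds if and only if $Th^{2r+2}\to\infty$. When $Th^{2r+2}\to0$, the dependent wild bootstrap errs in the opposite direction. Its error is of order $h^{r+1}$, its confidence regions have zero limiting coverage, and for Gaussian errors its limit is the change-point law of threshold regression. Finitely many Gauss–Newton steps away from the least squares solution restore root-$T$ normality when $Th^{r+2}\to\infty$.

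## 1 Introduction

Statistical guarantees for deep neural networks (DNNs) often rest on dividing the domain into small cubes and imitating a Taylor polynomial on each (e.g., Yarotsky, 2017; Schmidt-Hieber, 2020). Usually this construction is only a proof device. Dong, Gao, Peng and Yan (2023, DGPY hereafter) turn it into an estimator. Following Bauer and Kohler (2019), they consider

$$y_t=f_\star(z_{1t}^\top\theta_{\star1},\ldots,z_{rt}^\top\theta_{\star r})+\varepsilon_t,\qquad 1\le t\le T. \tag{1.1}$$

They place a ReLU network on each cube of side $h$ and minimize the sum of squares over the output weights and $\theta$. Their Theorem 3.1 states root-$T$ normality of the index estimator, up to bias, when $h\to0$ and $Th^r\to\infty$. Their Corollary 3.1 states that a dependent wild bootstrap is valid under undersmoothing.

DGPY examine the differentiability of the network inside a cube. However, the cube containing an observation also depends on $\theta$, and the criterion jumps whenever an observation crosses a face. First-order conditions do not see these jumps. Each is small, but there are many. *When are the crossings negligible, and what happens to the estimator and its bootstrap when they are not?*

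To our knowledge, the literature does not answer this question. Root-$T$ theory for index models typically uses smooth link estimators (Ichimura, 1993; Härdle, Hall and Ichimura, 1993). Work on partitioning estimators takes the regressors as known (Cattaneo and Farrell, 2013) or estimates the index beforehand (Klock, Lanteri and Vigogna, 2021). In the partially linear model with many terms, a quadratic form in the errors inflates the variance, but the limit remains normal (Cattaneo, Jansson and Newey, 2018).

The closest results concern a single threshold. Hidalgo, Lee and Seo (2019) show that allowing a jump when the regression has only a kink produces cube-root asymptotics in the sense of Kim and Pollard (1990). A true but shrinking jump gives the change-point law of Hansen (2000), extended to an index threshold by Lee, Liao, Seo and Shin (2021). Bootstrap failures for cube-root and threshold estimators appear in Abrevaya and Huang (2005) and Yu (2014). For monotone links, Balabdaoui and Groeneboom (2020) observe that the profile criterion is rough and use score equations instead. Model (1.1) has no threshold at all. Its fitted jumps come from estimation error, and their number diverges.

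Our contributions are as follows.

1. We find the limit distribution of the DGPY estimator on both sides of the boundary $h\asymp T^{-1/(2r+2)}$ and on it, for any number of indices, any polynomial degree, and dependent data.
2. Beyond the boundary, we find the rate and limit of the bootstrap. The estimator is slower than root-$T$ while its bootstrap version is faster.
3. We show that Gauss–Newton steps with the same network attain root-$T$ normality on a strictly larger range of bandwidths.

Section 2 describes the network and the geometric fact behind the results. Section 3 gives the asymptotic theory, Section 4 the correction, and Section 5 concludes. Preliminary lemmas are in Appendix A and proofs in Appendix B.

**Symbols.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Positive constants $c,C$ may change between occurrences, so a factor $T^{-c}$ absorbs powers of $\log T$. "W.p.a.1" means with probability approaching one. We put $n=Th^r$.

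## 2 The Partitioned Network

### 2.1 Basic Definitions

Let $z_{jt}\in\mathbb R^{d_j}$ with $d_j\ge2$, and stack these blocks into $z_t\in\mathbb R^d$. The parameter space $\Theta$ consists of the $\theta=(\theta_1,\ldots,\theta_r)$ whose blocks are unit vectors with positive first entry, and $\theta_\star\in\Theta$. Write $x_t(\theta)=(z_{jt}^\top\theta_j)_{j\le r}$ and $x_t=x_t(\theta_\star)$. The tangent space at $\theta$ is $\mathbb T_\theta=\{u:u_j^\top\theta_j=0\text{ for all }j\}$, and $\mathbb T=\mathbb T_{\theta_\star}$.

Divide $\mathbb A=[-a,a]^r$ into $M^r$ disjoint cubes of side $h=2a/M$. On the cube with lower corner $x^{(i)}$, the network equals

$$\sum_{|\alpha|\le\vartheta}\beta_{i\alpha}\,\mathcal N_\alpha(x-x^{(i)}),$$

and outside $\mathbb A$ it is zero. Here $\mathcal N_\alpha$ is DGPY's fixed ReLU network for the monomial $x^\alpha$, with depth parameter $m$. By their Lemmas 2.1 and 2.2, $\mathcal N_0=1$, and on $[0,h]^r$ both $\mathcal N_\alpha(x)-x^\alpha$ and its first derivatives are $O(2^{-m})$.

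**Assumption 1.**

1. $f_\star\not\equiv0$ vanishes outside $\mathbb A$. It has derivatives of order $\vartheta\ge1$ on $\mathbb R^r$ that are Hölder continuous with exponent $p-\vartheta\in(0,1]$.
2. $2^{-m}=O(h^p)$, and $hT^\gamma$ has a positive finite limit, where $1/(2p)<\gamma<1/(r\vee2)$.

The criterion sums over all observations, so the network is misspecified unless $f_\star$ vanishes outside $\mathbb A$. For $r\ge2$, the bounds on $\gamma$ are DGPY's conditions $\sqrt Th^p\to0$ and $Th^r\to\infty$.

Define $\psi_\alpha(v)=h^{-|\alpha|}\mathcal N_\alpha(hv)$ on $[0,1]^r$, and collect these $r_\vartheta=\binom{r+\vartheta}{r}$ functions in a vector $\psi$. We use only that

$$\psi_0=1,\qquad |\psi_\alpha(v)-v^\alpha|\le Ch^{p-|\alpha|},\qquad \psi\text{ is Lipschitz uniformly in }T. \tag{2.1}$$

Exact monomials satisfy (2.1), so our results also cover piecewise polynomial regression.

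Let $P_\theta$ be the orthogonal projection of $\mathbb R^T$ onto the vectors of network values at $x_1(\theta),\ldots,x_T(\theta)$. After profiling out the weights, the DGPY estimator $\widehat\theta$ minimizes

$$S(\theta)=\|(I-P_\theta)y\|^2$$

over $\Theta$. Here and in the bootstrap, we allow any measurable point within $1/T$ of the infimum.

### 2.2 The Geometry of the Design

**Assumption 2.**

1. $\{z_t\}$ is strictly stationary and geometrically $\beta$-mixing. The density $\varphi$ of $z_1$ is Lipschitz on $\mathbb R^d$ with bounded support. The densities of $(z_1,z_{1+k})$ are bounded uniformly in $k\ge1$.
2. The density $\phi_\theta$ of $x_1(\theta)$ is bounded away from zero on $\Theta\times\mathbb A$.

Define a norm on $\mathbb R^d$ by

$$V(u)=\kappa\sum_{j=1}^r\int_{\mathbb A}E\big[|z_{j1}^\top u_j|\,\big|\,x_1=x\big]\,dx,\qquad \kappa=r_\vartheta\Big(1+\frac{2\vartheta}{r+1}\Big).$$

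**Lemma 2.1.** *Let Assumptions 1–2 hold and write $\delta=\|\theta-\theta'\|$.*

1. *For each $\epsilon>0$ there is $\epsilon_1>0$ such that, w.p.a.1, whenever $\|\theta'-\theta_\star\|\le\epsilon_1$ and $\delta\le\epsilon_1h$,*
$$\Big|\|P_\theta-P_{\theta'}\|^2-\frac{4V(\theta-\theta')}{h^{r+1}}\Big|\le\frac{\epsilon\delta}{h^{r+1}}+\frac{C\log^8T}{n}.$$
2. *W.p.a.1, $\|P_\theta-P_{\theta'}\|^2\ge ch^{-r}\{1\wedge(\delta/h)\}-1$ for all $\theta,\theta'$ in a fixed neighbourhood of $\theta_\star$.*

Thus the *squared* distance between the projections is linear in $\delta$. This quantity will determine the variance of the original criterion and the drift of the bootstrap criterion.

## 3 Estimation and an Asymptotic Theory

**Assumption 3.** $\varepsilon_t=\sum_{k\ge0}\pi_ke_{t-k}$, where $\pi_k$ decays geometrically and $\sigma_\varepsilon^2=E\varepsilon_1^2>0$. The $e_t$ are i.i.d. sub-Gaussian with mean zero and variance one, and are independent of $\{z_t\}$.

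Let $G_t=(\partial_jf_\star(x_t)z_{jt})_{j\le r}$ and $\xi_t=G_t-E[G_t\mid x_t]$, which lies in $\mathbb T$. Put

$$H=E[\xi_0\xi_0^\top],\qquad\Omega=\sum_{k\in\mathbb Z}E[\varepsilon_0\varepsilon_k]\,E[\xi_0\xi_k^\top].$$

By Lemma A4, $H$ is invertible on $\mathbb T$. Let $Z\sim N(0,H^{-1}\Omega H^{-1})$ on $\mathbb T$. Independently, let $W$ be the continuous centred Gaussian process on $\mathbb T$ with $W(0)=0$ and $E[W(u)-W(v)]^2=V(u-v)$. Define

$$U=\arg\max_{u\in\mathbb T}\{\sqrt8\,\sigma_\varepsilon^2W(u)-u^\top Hu\},\qquad U^*=\arg\max_{u\in\mathbb T}\{W(u)-\tfrac12V(u)\}.$$

Both exist because $W(u)=o(\|u\|)$ at infinity, and both are almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Finally, let

$$\tau=(T^2h^{r+1})^{-1/3},\qquad\text{so that}\qquad\sqrt T\,\tau=(Th^{2r+2})^{-1/6}.$$

**Theorem 3.1.** *Let Assumptions 1–3 hold.*

1. *If $\gamma<\frac1{2r+2}$, then $\sqrt T(\widehat\theta-\theta_\star)\to_DZ$.*
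2. *If $\gamma=\frac1{2r+2}$, then $\sqrt T(\widehat\theta-\theta_\star)\to_DZ+\lambda U$, where $\lambda=\lim\sqrt T\tau\in(0,\infty)$.*
3. *If $\frac1{2r+2}<\gamma<\frac2{r+4}$, then $\tau^{-1}(\widehat\theta-\theta_\star)\to_DU$.*
4. *For every $\gamma>\frac1{2r+2}$, $\sqrt T\|\widehat\theta-\theta_\star\|\to_P\infty$.*

*Moreover, $\Pr(U=0)=0$, and the limits in parts 2 and 3 are not Gaussian.*

With independent data, our assumptions imply those of DGPY's Theorem 3.1. That theorem therefore needs the further condition $Th^{2r+2}\to\infty$, and a covariance built from the centred vectors $\xi_t$. If $p\le r+1$, no bandwidth in Assumption 1 gives the root-$T$ rate. Note also that serial dependence affects $Z$ but not $U$.

We now turn to DGPY's bootstrap, a version of Shao (2010), with the Gaussian multipliers they suggest.

1. Independently of the data, draw a centred Gaussian vector $\eta$ with $E\eta_t^2=1$ and $E\eta_t\eta_s=0$ for $|t-s|>\ell$, where $\ell\ge1$.
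2. Set $y^*=P_{\widehat\theta}\,y+\operatorname{diag}(\eta)(I-P_{\widehat\theta})y$.
3. Let $\widehat\theta^*$ minimize $S^*(\theta)=\|(I-P_\theta)y^*\|^2$ over $\Theta$.

**Theorem 3.2.** *Let Assumptions 1–3 hold with $\gamma>\frac1{2r+2}$, and let $\ell\le T^{-c}n$ for some $c>0$.*

1. *W.p.a.1, $\|\widehat\theta^*-\widehat\theta\|\le Ch^{r+1}\log^4T$.*
2. *If the $e_t$ are Gaussian, the conditional law of $h^{-(r+1)}(\widehat\theta^*-\widehat\theta)$ given the data converges weakly, in probability, to the law of $U^*$.*

The law of $U^*$ has the form found by Hansen (2000) and Lee et al. (2021) for a threshold with a shrinking jump. It depends on neither $f_\star$ nor $\sigma_\varepsilon^2$. Informally, the fitted network has jumps of size $n^{-1/2}$, which the bootstrap treats as part of the true regression. Moving $\theta$ by $\delta$ sends about $T\delta/h$ observations across them, at a total cost of order $\delta h^{-r-1}$. The bootstrap thus recovers $\widehat\theta$ from the positions of these jumps.

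**Corollary 3.1.** *Under the conditions of Theorem 3.2.1, let $q^*$ be the conditional quantile of $\|\widehat\theta^*-\widehat\theta\|$ at any fixed level in $(0,1)$. Then $\Pr(\|\widehat\theta-\theta_\star\|\le q^*)\to0$. The joint coverage of coordinatewise percentile or basic bootstrap intervals also tends to zero.*

For example, DGPY's main experiment uses $r=\vartheta=2$, $h\asymp T^{-1/4}$ and $\ell\asymp T^{1/3}$. Under our assumptions, this tuning gives an estimation error of order $T^{-5/12}$ and a bootstrap error of order $T^{-3/4}$. Their simulated design lies outside our assumptions, and we make no claim about their finite-sample numbers.

## 4 Extensions

**Gauss–Newton steps.** The loss in Theorem 3.1 comes from comparing criterion values across different assignments of observations to cubes. A linearized step avoids that comparison. The idea is related to the score approach of Balabdaoui and Groeneboom (2020) and to the finite iteration of Robinson (1988).

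Given $\theta$, fit the weights $\widehat\beta_{i\alpha}$. As in DGPY's Corollary 4.1, estimate $\partial_jf_\star$ on cube $i$ by $\sum_\alpha\alpha_j\widehat\beta_{i\alpha}\mathcal N_{\alpha-1_j}(x-x^{(i)})$, where $1_j$ is the $j$th unit vector. Estimate it by zero outside $\mathbb A$. Let $\widehat G$ have rows $(\widehat{\partial_jf}(x_t(\theta))z_{jt}^\top)_{j\le r}$. One step computes

$$\widehat u=\arg\min_{u\in\mathbb T_\theta}\|(I-P_\theta)(y-\widehat Gu)\|^2$$

and normalizes each block of $\theta+\widehat u$.

**Theorem 4.1.** *Let Assumptions 1–3 hold with $\gamma<1/(r+2)$. For every sufficiently large fixed $k$, the result $\widetilde\theta$ of $k$ steps from $\widehat\theta$ satisfies $\sqrt T(\widetilde\theta-\theta_\star)\to_DZ$.*

For $1/(2r+2)<\gamma<1/(r+2)$, moving away from the global minimizer therefore improves the rate of convergence.

## 5 Conclusion with Discussion

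For a partitioned network, $Th^{2r+2}$ determines whether the crossings matter. When it tends to zero, they make the estimator less precise and its bootstrap version more concentrated. The effect is present for exact polynomials, so it cannot be attributed to insufficient depth or to the kink of ReLU.

Some cases are not covered. We give no limit law for $\gamma\ge2/(r+4)$, a range that arises only when $r\le3$. We do not analyse the bootstrap for $\gamma\le1/(2r+2)$. Independence between errors and regressors excludes lagged responses, and Theorem 3.2.2 uses Gaussian errors.

## Appendix A: Notation & Preliminary Lemmas

Assumptions 1–2 hold throughout, as does Assumption 3 wherever the errors appear. Let $K=h^{-r}$, $\Lambda=\log^4T$ and $\Gamma=E[\varepsilon\varepsilon^\top]$. Bounds involving only the regressors hold w.p.a.1, uniformly in the displayed parameters. We then condition on the regressors and work on that event. Matrix entries with an index outside $1,\ldots,T$ are zero.

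For $\theta,\theta'\in\Theta$, write $P=P_\theta$, $P'=P_{\theta'}$, $\Delta=P'-P$, $\delta=\|\theta-\theta'\|$, and

$$\omega=\Big(1\wedge\frac\delta h\Big)+\frac\Lambda n,\qquad R=K\Big(1\wedge\frac\delta h\Big)+\frac\Lambda n.$$

Let $\chi_t$ indicate that $x_t(\theta)$ and $x_t(\theta')$ lie in different cells, counting the exterior of $\mathbb A$ as one cell. Put $D_\chi=\operatorname{diag}(\chi_t)$ and $X=D_\chi\Delta(I-D_\chi)$.

**Lemma A1.** *Let a uniformly bounded family of functions $g(z,z')$ be covered by $T^{O(1)}$ brackets of Lebesgue $L^1$-size $1/T$ on $(\operatorname{supp}\varphi)^2$. W.p.a.1, for all $g$ and $1\le|k|\le\log^2T$,*

$$\Big|\sum_{t=1}^T\{g(z_t,z_{t+k})-Eg(z_t,z_{t+k})\}\Big|\le\sqrt{\Lambda T\,E|g(z_0,z_k)|}+\Lambda .$$

**Lemma A2.**

1. *Each cube holds between $cn$ and $Cn$ observations, and $P$ has rank $r_\vartheta M^r$. Also $|P_{ts}|\le C/n$, with $P_{ts}=0$ unless $t,s$ share a cube.*
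2. *$\sum_t\chi_t\le CnR$, at most $Cn\omega$ observations enter or leave any cube, and $|\Delta_{ts}|\le C(\omega+\chi_t+\chi_s)/n$.*
3. *$\sum_{t,s}|\Delta_{ts}|\le CnR$ and $\|\Delta\|^2+\max_k\sum_t|\Delta_{t,t+k}|\le CR$.*
4. *$\|\Delta\|_2+\|D_\chi P\|_2+\|D_\chi P'\|_2\le C\sqrt\omega$.*
5. *$\|\Delta-X-X^\top\|^2\le C\omega R$ and $\|\Delta\|^2=2\sum_t\chi_t(P_{tt}+P'_{tt})+O(\omega R)$.*
6. *Suppose $|B_{ts}|\le(\omega+\chi_t+\chi_s)/n$, with $B_{ts}=0$ unless $\|x_t(\theta')-x_s(\theta')\|\le C(h+\delta)$. Then $|\operatorname{tr}(B\Gamma)-\sigma_\varepsilon^2\operatorname{tr}B|\le C\omega(1+\delta/h)^r$.*

Call a sequence $\rho$ a *local scale* if $T^{c-1}h\le\rho\le T^{-c}h$ for some $c>0$, and put $R_\rho=\rho h^{-r-1}$.

**Lemma A3.** *Let $\rho$ be a local scale, and let $\theta^1,\ldots,\theta^k$ lie within $\Lambda^2\rho$ of $\theta'$, with $k$ fixed. Let $\Delta$ and $X$ now denote the same fixed linear combination of the corresponding matrices for the pairs $(\theta^i,\theta')$.*

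1. *The quantities $\|\Delta-X-X^\top\|^2$, $\|X\|_2^2$, $\sum_{t,s}|X_{ts}X_{st}|$ and $\max_l\sum_tX_{t,t+l}^2$ are $O(T^{-c}R_\rho)$.*
2. *If $B_1,B_2$ are symmetric with $(t,s)$ entries bounded in absolute value by $|X_{ts}|+|X_{st}|$, then*
$$\operatorname{tr}(B_1\Gamma B_2\Gamma)=\sigma_\varepsilon^4\operatorname{tr}(B_1B_2)+O(T^{-c}R_\rho).$$

Let $\mathbf f=(f_\star(x_t))_t$, $\mathbf q_\theta=(I-P_\theta)\mathbf f$ and $\nu=(p-1)\wedge1$. Let $G$ and $\Xi$ have rows $G_t^\top$ and $\xi_t^\top$.

**Lemma A4.** *$H$ is positive definite on $\mathbb T$. With $\delta=\|\theta-\theta_\star\|$:*

1. *$\|(I-P_\theta)G-\Xi\|\le C\sqrt T(\delta^\nu+T^{-c})$;*
2. *$\|\mathbf q_\theta+\Xi(\theta-\theta_\star)\|\le C\sqrt T\delta(\delta^\nu+T^{-c})+T^{-c}$;*
3. *$\|\mathbf q_\theta\|\ge c\sqrt T\delta-1$.*

Call a function of finitely many parameter values *piecewise Lipschitz* if it is Lipschitz, with constant $T^{O(1)}$, on every set where all cell memberships are constant. Write $\|\cdot\|_{\rm se}$ for the sub-exponential Orlicz norm.

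**Lemma A5.**

1. *For piecewise Lipschitz vectors $\mathbf v$ and matrices $B$ not depending on $\varepsilon$, w.p.a.1 and uniformly,*
$$|\mathbf v^\top\varepsilon|\le C\|\mathbf v\|\sqrt{\log T}+T^{-1},\qquad|\varepsilon^\top B\varepsilon-\operatorname{tr}(B\Gamma)|\le C\|B\|\log T+T^{-1}.$$
*Likewise, a quadratic polynomial in $\eta$ with piecewise Lipschitz coefficients stays within $C\log T$ standard deviations, plus $T^{-1}$, of its mean.*
2. *Let $F_T(u)$ be defined for $u\in\mathbb T$, $\|u\|\le\Lambda^{3/2}$, and be piecewise Lipschitz w.p.a.1. Suppose $F_T(0)=0$ and $\|F_T(u)-F_T(v)\|_{\rm se}\le C(\|u-v\|^{1/2}+T^{-c})$. Then $F_T$ is asymptotically equicontinuous on bounded sets, and $\sup_u|F_T(u)|/(1+\|u\|^{3/4})=O_P(1)$.*

## Appendix B: Proofs

Let $f_T$ be the network whose weights are the Taylor coefficients of $f_\star$ at the corners of the cubes. By (2.1), $|f_T-f_\star|\le Ch^p$ on $\mathbb R^r$, and $f_T$ is uniformly Lipschitz within each cell. Note that $\sqrt Th^p\le T^{-c}$.

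For small $u\in\mathbb T$, let $\theta(u)$ have blocks $u_j+(1-\|u_j\|^2)^{1/2}\theta_{\star j}$. Let $O_\theta$ be a block-diagonal rotation with $O_\theta\theta_\star=\theta$ and $\|O_\theta-I\|\le C\|\theta-\theta_\star\|$.

**Proof of Lemma A1.** Split the time indices into $b=\lceil3\log^2T\rceil$ residue classes. By Berbee's (1979) coupling, the pairs $(z_t,z_{t+k})$ within each class can be replaced by independent ones, with total failure probability at most $CT\exp(-c\log^2T)$. Apply Bernstein's inequality in each class, with a union bound over brackets and lags. The resulting bound is $C(\sqrt{bT E|g|\log T}+b\log T)$, and $b\log T=o(\Lambda)$. ∎

The families used below have a bounded finite-dimensional parameter. They are Lipschitz in it, with constant $T^{O(1)}$, away from $T^{O(1)}$ hyperplanes whose coefficients are Lipschitz in it. A polynomially fine grid thus supplies the brackets. In counting arguments, distances between indices are taken in the maximum norm.

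**Proof of Lemma A2.** For $t$ in cube $i$, let $v_t=(x_t(\theta)-x^{(i)})/h$, and put $\widehat Q_i=n^{-1}\sum_{t\in i}\psi(v_t)\psi(v_t)^\top$. Lemma A1 and (2.1) give

$$\widehat Q_i=\phi_\theta(x^{(i)})Q+o(1), \tag{B.1}$$

where $Q$ is the positive definite Gram matrix of the monomials on $[0,1]^r$. Within a cube, $P_{ts}=n^{-1}\psi(v_t)^\top\widehat Q_i^{-1}\psi(v_s)$. This proves part 1.

A crossing observation lies within $C\delta$ of a face, so Lemma A1 gives the counts in part 2. Let $k_i$ observations enter or leave cube $i$, and put $\omega_i=(1\wedge\delta/h)+k_i/n$. Then

$$\max_i\omega_i\le C\omega,\qquad\sum_i\omega_i\le CR,\qquad\|\widehat Q_i-\widehat Q_i'\|\le C\omega_i.$$

Hence $|\Delta_{ts}|\le C\omega_i/n$ when $t,s$ both stay in cube $i$. In particular, $P_\theta$ is piecewise Lipschitz. Every other nonzero entry lies in a crossing row or column, each of which has $O(n)$ nonzero entries of size $O(1/n)$. Summation proves parts 2 and 3.

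Write $\Delta$ as the sum over cubes of the differences between the two local projections. Each summand has squared Frobenius norm $O(\omega)$, and each time index occurs in at most two summands. Thus $\|\Delta\|_2\le C\sqrt\omega$. The matrix $D_\chi P$ is block diagonal, and each block has squared norm $\sum_{t\in i}\chi_tP_{tt}\le C\omega$. The same holds for $P'$, proving part 4.

Entries with $\chi_t=\chi_s=0$ contribute at most $C\sum_i\omega_i^2\le C\omega R$ to $\|\Delta\|^2$. Entries with $\chi_t=\chi_s=1$ contribute at most $C(nR)(n\omega)/n^2$, also to $\|P\|^2$ and $\|P'\|^2$. If $\chi_t=1$ and $\chi_s=0$, then $P_{ts}P'_{ts}=0$. Since $\sum_sP_{ts}^2=P_{tt}$, part 5 follows.

For $1\le|k|\le\log^2T$, Lemma A1 and the bounded joint densities give

$$\begin{aligned}
&\#\{t:\|x_t(\theta')-x_{t+k}(\theta')\|\le C(h+\delta)\}\le Cn(1+\delta/h)^r,\\
&\#\{\text{such }t\text{ with }\chi_t+\chi_{t+k}>0\}\le Cn\omega(1+\delta/h)^r.
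\end{aligned}\tag{B.2}$$

Sum against the autocovariances to obtain part 6. Larger lags contribute less than any power of $T$. ∎

**Proof of Lemma 2.1.** (1) Let $L_k$ be the orthonormal Legendre polynomials on $[0,1]$, and put $\mathcal K(v)=\sum_{|\alpha|\le\vartheta}\prod_jL_{\alpha_j}(v_j)^2$. By (B.1),

$$nP'_{tt}=\mathcal K(v_t')/\phi_{\theta'}(x^{(i)})+o(1).$$

As $L_k(0)^2=L_k(1)^2=2k+1$, the average of $\mathcal K$ over any face is $\sum_{|\alpha|\le\vartheta}(2\alpha_j+1)=\kappa$.

Write $z_j=x_j\theta_j'+w_j$ with $w_j\perp\theta_j'$. Passing to $\theta$ moves $x_j$ by $w_j^\top(\theta_j-\theta_j')+O(\delta^2)$. For fixed $w$, the points leaving a cube therefore form $r$ slabs, up to volume $O(\delta^2h^{r-2})$. The $j$th slab adjoins a face and has thickness $|w_j^\top(\theta_j-\theta_j')|$. Integrate over $w$ and sum over cubes. Since $\varphi$ is Lipschitz,

$$\sum_iE\Big[\chi_t1\{t\in i\text{ under }\theta'\}\frac{\mathcal K(v_t')}{\phi_{\theta'}(x^{(i)})}\Big]=\frac{V(\theta-\theta')+\{O(\epsilon_1)+o(1)\}\delta}h .$$

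The same holds with $\theta,\theta'$ exchanged. By Lemma A1, the sampling error in $\sum_t\chi_t(P_{tt}+P'_{tt})$ is at most

$$Cn^{-1}(\sqrt{\Lambda T\delta/h}+\Lambda)\le C(\delta h^{-r-1}/\Lambda+\Lambda^2/n).$$

Now apply Lemma A2.5.

(2) Part 1 covers $\delta\le\epsilon_1h$ for a small fixed $\epsilon_1$, so let $\delta>\epsilon_1h$. For some $j$, we have $\theta_j=\theta_j'\cos\varsigma+e\sin\varsigma$ with a unit vector $e\perp\theta_j'$, $\sin\varsigma\ge c\epsilon_1h$ and $\cos\varsigma\ge1/2$.

Fix $z^0$ with $\varphi(z^0)>0$ and true index interior to $\mathbb A$. Use orthonormal coordinates that include $x(\theta')$ and $w=e^\top(z_j-z_j^0)$. Take a coordinate box about $z^0$, of fixed small half-width $2b$, on which $\varphi\ge c$ and the index stays in $\mathbb A$.

Divide the cubes into subcubes of side $h/N$, with $N$ large and fixed. When $x(\theta')$ lies in a given subcube, $x_j(\theta)$ is within $h/N$ of $\mu+w\sin\varsigma$, where $\mu$ depends only on the subcube. Along axis $j$, successive values of $\mu$ differ by between $h/(2N)$ and $h/N$. Hence at least $cK$ subcubes within the box have $\mu$ within $h/N$ of a grid value.

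Choose $N$ so that $2h/N<b\sin\varsigma$. In each such subcube, observations with $w>b$ and those with $w<-b$ fall in different cubes under $\theta$, so $P_{ts}=0$ between the two groups. Each group has at least $cn$ members by Lemma A1. For $N$ large, $P'_{ts}\ge c/n$ within a subcube, because $nP'_{tt}\ge c$ and $\psi$ is Lipschitz. Thus $\|\Delta\|^2\ge cK$. ∎

**Proof of Lemma A3.** At a local scale,

$$R\le2\Lambda^2R_\rho,\qquad\omega\le T^{-c}(1\wedge R_\rho). \tag{B.3}$$

By Lemma A2, the four quantities in part 1 are respectively $O(\omega R)$, $O(\omega)$, $O(\omega R)$ and $O(R/n)$.

For part 2, expand the trace as

$$\sum_{k,l}E[\varepsilon_0\varepsilon_k]E[\varepsilon_0\varepsilon_l]\sum_{t,s}B_{1,ts}B_{2,t+k,s+l}.$$

Call two observations near if their indices under $\theta'$ are within $Ch$. Each product is $O(n^{-2})$. Up to exchanging $(t,k)$ and $(s,l)$, it vanishes unless $t$ crosses, $s$ is near $t$, and $s+l$ is near $t+k$.

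Take lags at most $\log^2T$. If $l\ne0$, Lemma A1 allows at most $C(nh^r+\Lambda)$ values of $s$ for each of the $O(nR)$ crossing $t$. If $l=0\ne k$, (B.2) allows $O(n\omega)$ values of $t$, each with $O(n)$ values of $s$. So for $(k,l)\ne(0,0)$ the inner sum is $O\{R(h^r+\Lambda/n)+\omega\}$. Larger lags are negligible. ∎

**Proof of Lemma A4.** No $\partial_jf_\star$ vanishes identically, since $f_\star$ is nonzero with compact support. Given $x_t$, the component of $z_t$ in $\mathbb T$ has a density. Hence $u^\top Hu=E\operatorname{Var}(G_t^\top u\mid x_t)>0$ for $0\ne u\in\mathbb T$.

The function $E[G_t\mid x_t=x]$ is $\nu$-Hölder and vanishes off $\mathbb A$. Approximating it by constants on cubes gives $\|(I-P_\theta)(G-\Xi)\|\le C\sqrt T(h+\delta)^\nu$.

Write $\xi_t=\xi(z_t)$. The function $\xi\varphi$ is $\nu$-Hölder and $E[\xi_t\mid x_t]=0$. The substitution $z\mapsto O_\theta z$ therefore gives $\|E[1\{t\in i\}\psi(v_t)\xi_t^\top]\|\le Ch^r\delta^\nu$. By Lemma A1,

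$$\|P_\theta\Xi\|^2\le\frac Cn\sum_i\Big\|\sum_{t\in i}\psi(v_t)\xi_t^\top\Big\|^2\le CT(\delta^{2\nu}+\Lambda/n).$$

This proves part 1. Part 2 follows by applying $I-P_\theta$ to

$$f_\star(x_t)=f_T(x_t(\theta))-G_t^\top(\theta-\theta_\star)+O(h^p+\delta^{1+\nu}).$$

Since $\Xi^\top\Xi/T\to H$, part 3 follows for $\delta$ below a small constant. For other $\theta$, Lemma A1 replaces the cube moments in $\|P_\theta\mathbf f\|^2/T$ by their expectations, with error $o(1)$. The result is the squared norm of a projection of $f_\star(x_1)$ on functions of $x_1(\theta)$. Therefore

$$\|\mathbf q_\theta\|^2/T\ge E\operatorname{Var}\{f_\star(x_1)\mid x_1(\theta)\}-o(1).$$

The expectation is continuous on the closure of $\Theta$ by dominated convergence. Suppose it vanishes and $\theta_j\ne\theta_{\star j}$. These vectors are not parallel. On $\{\varphi>0\}$, differentiate in a direction in block $j$ orthogonal to $\theta_j$ but not to $\theta_{\star j}$. This gives $\partial_jf_\star\equiv0$, a contradiction. Compactness proves part 3. ∎

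The matrix $E[G_tG_t^\top]$, which DGPY require to be positive definite, is so here. If $G_t^\top u=0$ almost surely, positivity of $H$ gives $u_j=b_j\theta_{\star j}$. Then $f_\star$ is constant along the curves $s\mapsto(x_j\exp(b_js))_j$, and compact support forces every $b_j=0$.

**Proof of Lemma A5.** Memberships are determined by $rT(M+1)$ hyperplanes in $\mathbb R^d$, so there are $T^{O(1)}$ membership patterns. A polynomially fine grid within each gives a net of size $T^{O(1)}$ that does not depend on $\varepsilon$ or $\eta$. When $\|\varepsilon\|,\|\eta\|\le T$, it approximates the stated quantities within any prescribed negative power of $T$.

Write $\varepsilon=Ae$, where $\|A\|_2\le\sum_k|\pi_k|$. Then $\mathbf v^\top\varepsilon$ is sub-Gaussian with scale $C\|\mathbf v\|$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$\|\varepsilon^\top B\varepsilon-\operatorname{tr}(B\Gamma)\|_{\rm se}\le C\|B\|. \tag{B.4}$$

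For a polynomial $Y$ of degree $2j$ in Gaussian variables, hypercontractivity (Janson, 1997, Chapter 5) gives

$$\|Y\|_{L^q}\le(q-1)^j\|Y\|_{L^2},\qquad q\ge2. \tag{B.5}$$

In particular, $\|Y\|_{\rm se}\le C\|Y\|_{L^2}$ when $j=1$. Union bounds prove part 1.

For part 2, apply the entropy integral bound (van der Vaart and Wellner, 1996, Theorem 2.2.4) on the net, with metric $\|u-v\|^{1/2}+T^{-c}1\{u\ne v\}$. The ball $\|u\|\le b$ has covering number at most $(1+Cb/s^2)^d$ at scales $s\ge2T^{-c}$. Smaller scales contribute $O(T^{-c}\log T)$. This gives equicontinuity, and an expected maximum of at most $C\sqrt b$ for $b\ge1$. Summing over dyadic $b$ gives the weighted bound. ∎

**Proof of Theorem 3.1.** *Step 1: localization.* Take $\theta'=\theta_\star$. Then

$$S(\theta)-S(\theta_\star)=\|\mathbf q_\theta\|^2-\|\mathbf q_{\theta_\star}\|^2+2\varepsilon^\top(\mathbf q_\theta-\mathbf q_{\theta_\star})+\varepsilon^\top\Delta\varepsilon .$$

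As $\operatorname{tr}\Delta=0$, Lemma A2.6 gives $|\operatorname{tr}(\Delta\Gamma)|\le C(1+\delta^2h^{-(r\vee2)})=C+o(T\delta^2)$. By Lemmas A2, A4 and A5, the display is at least $cT\delta^2-C\log T(1+\sqrt{\delta h^{-r-1}})$. Hence, w.p.a.1,

$$\|\widehat\theta-\theta_\star\|\le C(T^{-1/2}+\tau)\log T. \tag{B.6}$$

*Step 2: expansion.* Let $\rho\ge T^{-1/2}$ be a local scale. For $\theta=\theta(\rho u)$, put

$$F_T(u)=\frac{\varepsilon^\top\Delta\varepsilon-\operatorname{tr}(\Delta\Gamma)}{\sqrt{R_\rho}},\qquad\zeta_T=\frac{\Xi^\top\varepsilon}{\sqrt T},\qquad H_T=\frac{\Xi^\top\Xi}T.$$

Lemmas A2.6, A4.2 and A5.1, with (B.3), give uniformly in $\|u\|\le\Lambda^{3/2}$

$$S(\theta(\rho u))-S(\theta_\star)=T\rho^2u^\top H_Tu-2\sqrt T\rho\,u^\top\zeta_T+\sqrt{R_\rho}F_T(u)+o_P(T\rho^2+\sqrt{R_\rho}). \tag{B.7}$$

By (B.4) and Lemma A2.3, $F_T$ satisfies Lemma A5.2.

*Step 3: joint limit.* We show that $(\zeta_T,F_T)\Rightarrow(\zeta,\sqrt8\sigma_\varepsilon^2W)$ on bounded sets, where $\zeta\sim N(0,\Omega)$ is independent of $W$.

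By Lemma A3.1, a combination $\sum_i\lambda_iF_T(u_i)$ equals the centred quadratic form with matrix $B=(X+X^\top)/\sqrt{R_\rho}$, up to $o_P(1)$. Moreover, $\bar B=A^\top BA$ satisfies $\|\bar B\|_2\to0$ and

$$\sum_l\bar B_{ll}^2\le\Big(\sum_k|\pi_k|\Big)^4\max_k\sum_tB_{t,t+k}^2\to0.$$

Lemmas A3.2 and 2.1, with polarization, give

$$2\|\bar B\|^2=2\operatorname{tr}(B\Gamma B\Gamma)\to8\sigma_\varepsilon^4\operatorname{Var}\Big\{\sum_i\lambda_iW(u_i)\Big\}.$$

A linear combination of $\zeta_T$ has coefficients $O(T^{-1/2})$ in the $e_l$, and $\Xi^\top\Gamma\Xi/T\to\Omega$ by the ergodic theorem.

Delete the negligible diagonal of $\bar B$. The sum of the linear and quadratic parts is then a multilinear polynomial in which the sum of squared coefficients involving any one variable tends to zero uniformly. By the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 2.1), such a polynomial has the same limit when the $e_l$ are replaced by standard normals. Truncation in $L^2$ reduces to finitely many variables.

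In the Gaussian case, restore the diagonal and diagonalize $\bar B$. The statistic becomes $\sum_l\{b_lN_l+b_l'(N_l^2-1)\}$ with independent standard normals $N_l$, bounded $\sum_l(b_l^2+b_l'^2)$ and $\max_l|b_l'|\to0$. Its characteristic function is $\exp\{-\tfrac12s^2\sum_l(b_l^2+2b_l'^2)\}+o(1)$. This proves joint convergence and independence.

*Step 4: parts 1–3.* When $\gamma<2/(r+4)$, $\rho=T^{-1/2}+\tau$ is a local scale. Let $T^{-1/2}/\rho\to w_1$ and $\tau/\rho\to w_2$. Since $\sqrt{R_\rho}/(T\rho^2)=(\tau/\rho)^{3/2}$, dividing (B.7) by $T\rho^2$ gives the limit

$$u^\top Hu-2w_1u^\top\zeta+w_2^{3/2}\sqrt8\,\sigma_\varepsilon^2W(u).$$

By (B.6) and the weighted bound in Lemma A5.2, the rescaled estimator is tight. By the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2), it converges to the unique minimizer of this limit. Complete the square at $w_1H^{-1}\zeta$. The process $W$ is symmetric, has stationary increments, and satisfies $W(b\,\cdot)=_D\sqrt b\,W$. The minimizer therefore has the law of $w_1Z+w_2U$.

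*Step 5: the remaining claims.* On a line, $W$ is a multiple of Brownian motion. Thus $\sup_{\|u\|\le1}\{-W(u)\}>0$ and $U\ne0$ almost surely.

If $\gamma>1/(2r+2)$, choose a power $\rho$ of $T$ with $T^{-1/2}\ll\rho\ll h\wedge\tau$. Divided by $\sqrt{R_\rho}$, (B.7) converges to $\sqrt8\sigma_\varepsilon^2W$. Its infimum over $\|u\|\le1$ has a strictly negative limit. Its infimum over $\|u\|\le bT^{-1/2}/\rho$ tends to zero for each fixed $b$. This proves part 4.

Finally, scaling and Gaussian concentration on dyadic shells give $\Pr(\|U\|>b)\le C\exp(-cb^3)$. A symmetric Gaussian vector with such tails is zero, so $U$ is not Gaussian. By Cramér's decomposition theorem, neither is $Z+\lambda U$. ∎

**Proof of Theorem 3.2.** To handle the dependence of $\widehat\theta$ on $\varepsilon$, we replace it by a free parameter $\theta'$ with $\|\theta'-\theta_\star\|\le C\tau\log T$ and prove bounds uniform in $\theta'$. This suffices by (B.6). Under the assumptions,

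$$\tau,\qquad\frac\ell n,\qquad\frac1{T\tau^2},\qquad n\tau^2=\Big(\frac{h^{r-2}}T\Big)^{1/3}\qquad\text{are all }O(T^{-c}). \tag{B.8}$$

Put $D=\operatorname{diag}(\eta)$, $L=P'+D(I-P')$ and $B=L^\top\Delta L$. Then $y^*=Ly$ and $S^*(\theta)-S^*(\theta')=y^\top By$.

W.p.a.1, $\|\eta\|_\infty\le2\sqrt{\log T}$. The spectral norm and the absolute row and column sums of $L$ are then $O(\sqrt{\log T})$. In Steps 1–4, we condition on $\eta$ when applying concentration in $\varepsilon$.

*Step 1: the signal.* Let $\mathbf g=(f_T(x_t(\theta)))_t$ and define $\mathbf g'$ likewise. Put

$$\mathbf v=\Delta\mathbf g'=(I-P)(\mathbf g'-\mathbf g),\qquad\mathbf w=L(\mathbf f-\mathbf g').$$

Since $L\mathbf g'=\mathbf g'$,

$$J:=y^\top By-\varepsilon^\top B\varepsilon=\|\mathbf v\|^2+2\mathbf w^\top\mathbf v+\mathbf w^\top\Delta\mathbf w+2\varepsilon^\top L^\top(\mathbf v+\Delta\mathbf w).$$

We have $\|\mathbf w\|_\infty\le C\tau\log^2T$. Lemma A2 and (B.8) give

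$$|\mathbf w^\top\Delta\mathbf w|+\|\Delta\mathbf w\|^2\le C\|\mathbf w\|_\infty^2nR\le T^{-c}R.$$

Also $|g_t'-g_t|\le C(\delta+h^p\chi_t)$, so $\|\mathbf v\|_1\le C(T\delta+h^pnR)$. If $\delta\le h$, then $T\tau\delta\le R/(T\tau^2)$, and hence $|\mathbf w^\top\mathbf v|\le T^{-c}R$. If $\delta>h$, then $R\ge K$, so $\|\mathbf w\|^2\le T^{-c}R$ and $2|\mathbf w^\top\mathbf v|\le\|\mathbf v\|^2/4+T^{-c}R$. With Lemma A5.1, this yields

$$J\ge\tfrac12\|\mathbf v\|^2-T^{-c}R-C\log^2T. \tag{B.9}$$

If $\delta\le\Lambda^2h^{r+1}$, then $R\le2\Lambda^2$ and $\|\mathbf v\|^2\le C(T\delta^2+h^{2p}nR)\le T^{-c}$. In that case $J=O(T^{-c})$.

*Step 2: the drift.* As $LL^\top=P'+D(I-P')D$ and the two projections have equal rank,

$$\operatorname{tr}B=\tfrac12\|\Delta\|^2+\sum_t\Delta_{tt}\eta_t^2-\sum_{t,s}\Delta_{ts}P'_{ts}\eta_t\eta_s.$$

By Lemma A2, the first sum has mean zero and variance $O(\ell R/n)$. The second has mean $O(\ell R/n)$ and variance $O(\ell^2R/n^2)$. By Lemma A5.1, both are uniformly $O(T^{-c}(1+R))$.

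Entrywise, $|L|\le C\sqrt{\log T}(I+|P'|)$. Each cube has $O(n\omega)$ crossings, so $B/(C\log T)$ satisfies Lemma A2.6. Thus $\operatorname{tr}(B\Gamma)=O(K\log T)$ for all $\theta$.

For $\delta\le h$ we have $\omega\le h^rR+\Lambda/n$, and for $\delta>h$ we have $\omega(1+\delta/h)^r\le C\delta^rR$. Consequently, whenever $\delta$ is bounded by a fixed negative power of $T$,

$$\operatorname{tr}(B\Gamma)=\tfrac12\sigma_\varepsilon^2\|\Delta\|^2+O(T^{-c}(1+R)). \tag{B.10}$$

*Step 3: part 1.* Lemma A5.1 gives $|\varepsilon^\top B\varepsilon-\operatorname{tr}(B\Gamma)|\le C\sqrt R\log^2T+T^{-1}$. Suppose $S^*(\theta)\le S^*(\theta')+1$. Then (B.9) implies $\|\mathbf v\|^2\le CK\log T$. On the other hand, Lemma A4.3 gives

$$\|\mathbf v\|\ge\|\mathbf q_\theta\|-\|\mathbf f-\mathbf g'\|\ge c\sqrt T\delta-C\sqrt T\tau\log T.$$

Hence $\delta\le T^{-c}$. Now (B.9), (B.10) and Lemma 2.1.2 give $cR\le C(1+\sqrt R)\log^2T$. So $R\le C\Lambda$, and $\delta\le C\Lambda h^{r+1}$.

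*Step 4: reduction at the local scale $\rho=h^{r+1}$.* Here $R_\rho=1$. Let $\delta\le\Lambda^2\rho$. We claim

$$\|B-B_\eta\|\le T^{-c},\qquad B_\eta:=DX(I+D)+(I+D)X^\top D. \tag{B.11}$$

By Lemma A3.1, it suffices to approximate $L^\top XL$. First, $L^\top X=DX+P'D_\chi(I-D)X$, and the last term is $O(T^{-c})$ by Lemma A2.4. Second, $\|X-D_\chi\Delta\|\le T^{-c}$ and $\Delta(I-P')=P\Delta(I-P')$. Lemma A2.4 then gives $\|X(I-P')\|\le T^{-c}$. Third, the entries of $n^{-1}\sum_{t\in i}\eta_t\psi(v_t')\psi(v_t')^\top$ have mean zero and variance $O(\ell/n)$. By Lemma A5.1, $\|P'DP'\|_2\le T^{-c}$. The last two facts give

$$XL=XP'+XD-XDP'=X(I+D)+O(T^{-c}),$$

which proves (B.11).

For $\theta=O_{\theta'}\theta(\rho u)$, put $F^*(u)=\varepsilon^\top B_\eta\varepsilon-\operatorname{tr}(B_\eta\Gamma)$. Steps 1–2, (B.11) and Lemmas 2.1 and A5.1 give, uniformly in $\theta'$ and $\|u\|\le\Lambda^{3/2}$,

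$$S^*(\theta)-S^*(\theta')=2\sigma_\varepsilon^2V(u)+F^*(u)+o_P(1+\|u\|). \tag{B.12}$$

*Step 5: conditioning on the data.* Now let $\varepsilon$ be Gaussian. We use two independent resamples, a device going back to Hoeffding (1952).

Fix $\theta'$ and a linear combination $X$ as in Lemma A3. Let $F,F'$ be the resulting centred quadratic forms for $\eta$ and an independent copy $\eta'$. Given $(\eta,\eta')$, their covariance is $2\operatorname{tr}(B_\eta\Gamma B_{\eta'}\Gamma)$. By Lemma A3, it equals

$$4\sigma_\varepsilon^4\sum_{t,s}X_{ts}^2\,\eta_t\eta_t'(1+\eta_s)(1+\eta_s'),$$

up to an error that is $O(T^{-c})$ in every $L^q$. Their variances have the same form with identical multipliers.

The weights $X_{ts}^2$ have total $O(\Lambda^2)$, and row and column sums $O(1/n)$. Pairs with $|t-s|\le\ell$ carry weight $O(\Lambda^2\ell/n)$. By $\ell$-dependence, the displayed sum has variance $O(\Lambda^2\ell/n)$ in either case. For $|t-s|>\ell$, its random factor has mean $2$ with identical multipliers and mean $0$ with independent ones. Thus the conditional covariance matrix of $(F,F')$ is $v_TI_2+O(T^{-c})$ in $L^2$, where

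$$v_T=8\sigma_\varepsilon^4\|X\|^2=4\sigma_\varepsilon^4\|\Delta\|^2+O(T^{-c}).$$

Conditional cumulants of order three or more are sums of traces of products of $B_\eta\Gamma$ and $B_{\eta'}\Gamma$. They are $O(T^{-c})$ in every $L^q$, because $\|X\|_2\le T^{-c}$, while $\|X\|$ and the moments of $\|\eta\|_\infty$ are bounded by powers of $\log T$.

Let $\mu_j$ be the $j$th moment of $N(0,v_T)$, and let $E^*$ integrate over $\eta$. The moment–cumulant formula gives

$$E(E^*F^j-\mu_j)^2=E[(F^j-\mu_j)(F'^j-\mu_j)]\le T^{-c}.$$

Now $E^*F^j-\mu_j$ is a polynomial of degree $2j$ in $\varepsilon$. By (B.5), it exceeds $T^{-c/4}$ in absolute value with probability smaller than any power of $T$. A union bound over the net of Lemma A5 gives

$$E^*F^j=\mu_j+O(T^{-c}) \tag{B.13}$$

w.p.a.1, simultaneously for all $\theta',\theta^1,\ldots,\theta^k$. We may therefore set $\theta'=\widehat\theta$.

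By Lemma 2.1 and the method of moments, the conditional finite-dimensional laws of $F^*$ converge in probability to those of $4\sigma_\varepsilon^2W$. Taking $j=2$ in (B.13) gives $E^*\{F^*(u)-F^*(v)\}^2\le C\|u-v\|+T^{-c}$. Since $F^*$ is quadratic in $\eta$, (B.5) lets us apply Lemma A5.2 conditionally.

Thus (B.12) converges conditionally on bounded sets to $2\sigma_\varepsilon^2V+4\sigma_\varepsilon^2W$. Part 1 and the weighted bound give tightness of the rescaled estimator, as $V(u)\ge c\|u\|$. The argmax theorem and the symmetry of $W$ prove part 2. ∎

**Proof of Corollary 3.1.** By Theorem 3.2.1, all the stated regions lie w.p.a.1 within distance $Ch^{r+1}\log^4T=o(T^{-1/2})$ of $\widehat\theta$. Apply Theorem 3.1.4. ∎

**Proof of Theorem 4.1.** By (B.6), $\widehat\theta$ lies w.p.a.1 in the set $\delta=\|\theta-\theta_\star\|\le T^{-c_1}h$, for a small fixed $c_1>0$. We work uniformly on this set. Note that $\sqrt K/h\le T^{1/2-c}$.

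The vector of estimated $j$th derivatives is $A_jy$, where $A_j$ is block diagonal by cubes, has entries $O(1/(nh))$, and satisfies $A_jP=A_j$. Comparison with $f_T$ gives

$$(A_j\mathbf f)_t=\partial_jf_\star(x_t)+O(h^{p-1}+\delta^\nu+\delta/h).$$

Since $\|A_j\|\le C\sqrt K/h$, Lemma A5.1 gives $\|A_j\varepsilon\|\le T^{1/2-c}$. By Lemma A4.1, $\|(I-P)\widehat G-\Xi\|\le T^{1/2-c}$. The same bound holds when $\widehat G$ is computed from $\mathbf f$ in place of $y$.

That noise-free part contributes $\Xi^\top\varepsilon+O(T^{1/2-c})$ to $\widehat G^\top(I-P)\varepsilon$, by Lemma A5.1. Each coordinate of the remainder is $\varepsilon^\top A_j^\top D_z(I-P)\varepsilon$, where $D_z$ is a bounded diagonal matrix of regressors. Its matrix has trace zero, since $(I-P)A_j^\top=0$. Its mean is therefore $O(1/h)$ by (B.2), and its fluctuation is $O(\sqrt Kh^{-1}\log T)$. Together with Lemma A4.2,

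$$\begin{aligned}
\widehat G^\top(I-P)\widehat G&=\Xi^\top\Xi+O(T^{1-c}),\\
\widehat G^\top(I-P)y&=\Xi^\top\varepsilon-\Xi^\top\Xi(\theta-\theta_\star)+O\{T^{1-c}(\delta+T^{-1/2})\}.
\end{aligned}$$

The projections on $\mathbb T_\theta$ and $\mathbb T$ differ by $O(\delta)$, and normalization changes the update by $O(\|\widehat u\|^2)$. The next iterate $\theta^+$ thus satisfies

$$\theta^+-\theta_\star=T^{-1/2}H_T^{-1}\zeta_T+O_P\{T^{-c}(\delta+T^{-1/2})\}.$$

It stays in the same set, so $c$ is the same at every step. Once $kc>1/2$, the remainder is $o_P(T^{-1/2})$. Finally, $H_T^{-1}\zeta_T\to_DZ$. ∎
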